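# The Price of a Rank Constraint in Online Learning of Bilinear Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how many mistakes a deterministic online learner must make when a bilinear model separates the data with margin $\gamma$ and every predictor must have rank at most $k$. The logarithm of the optimal mistake bound is of order $\ln(1/\gamma)+(1-4k\gamma^2)_+^2/\gamma^2$. Hence there is a sharp threshold at rank $1/(4\gamma^2)$, although the target has rank 1. With rank 1 predictors, the optimal dimension-free bound is $\exp(\Theta(1/\gamma^2))$. We also show that the Ky Fan margin condition of Wu & Sun (2015) is the exact threshold for dimension-free learning with any fixed rank.

## 1. Introduction

A bilinear model scores a feature matrix with a weight matrix of rank 1. Wu & Sun (2015) train it online by summing the misclassified examples, as the perceptron does, and predicting with the leading singular vectors of the sum. Their explicit regret bound assumes that the margin exceeds half the Ky Fan 2-norm of the examples. The unconstrained perceptron needs no such assumption and makes at most $1/\gamma^2$ mistakes for every margin $\gamma$ (Novikoff, 1962). This raises a question. If the target has rank 1, how many mistakes does it cost to keep the *predictors* at low rank?

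We answer it for all ranks and margins, up to constant factors in the exponent (Theorem 9). For examples in the Frobenius unit ball, a mistake bound polynomial in $1/\gamma$ is possible exactly when
$$k\ \ge\ \frac1{4\gamma^2}-O\Big(\frac{\sqrt{\ln(1/\gamma)}}{\gamma}\Big).$$
A constant fraction below this rank, the optimal bound is $\exp(\Theta(1/\gamma^2))$. It remains independent of the size of the matrices all the way down to $k=1$.

The lower bound comes from an adversary that presents projection matrices. Most of the work is in matching it. We reduce online learning to reweighting a distribution on rank 1 matrices until its mean is close to rank $k$, and we give one reweighting for rank 1 and another for the critical range. We also show that the margin condition of Wu and Sun cannot be relaxed by changing the algorithm (Theorem 10).

## 2. Related Work

Online matrix prediction usually relaxes the rank to the trace norm and allows predictors of full rank (Hazan et al., 2012). For linear losses, randomized rank 1 predictions suffice (Garber et al., 2015). Exponential weights over a net of low rank matrices gives bounds that grow with the dimension (Lu et al., 2021). In optimization, it is well known that extra rank buys accuracy (Shalev-Shwartz et al., 2011), and that hard thresholding need not use it best (Liu & Barber, 2020). Our algorithm above the threshold is a routine combination of such ideas. The new results are that its rank is optimal and what happens at and below that rank.

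Hanneke et al. (2021) characterize online learning with restricted predictors by the Littlestone dimension and a dual Helly number. Their theorem does not evaluate that number, and our work in effect estimates its margin version for bilinear models. The no-dimension Helly theorems of Adiprasito et al. (2020) and Ivanov (2026) concern convex sets, so they do not cover a rank constraint. Our lower bounds follow the approximate fingerprint method of Angluin (1990). Proposition 4 combines the minimax method of Rakhlin et al. (2015) with the experts of Ben-David et al. (2009).

Reweighting to reduce covariance is a standard tool for rounding semidefinite programs (Barak et al., 2011; 2017; Anderson et al., 2026). The closest result to ours is Corollary 3 of Eldan (2020), which reduces the Frobenius norm of the covariance to $\tau$ at an average entropy cost $O(1/\tau^2)$. Proposition 6 has the same order, with a pointwise density bound and leading constant $1/4$. Near the threshold such a cost is far too large, and Proposition 7 replaces it.

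## 3. The Model

### 3.1. Notations

For $A\in\mathbb R^{m\times n}$, the singular values are $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros. We write $\|A\|_F$, $\|A\|_2$ and $\|A\|_*$ for the Frobenius, spectral and trace norms, $\|A\|_{(j)}=\sum_{i\le j}\sigma_i$ for the Ky Fan norm, and $\langle A,B\rangle=\mathrm{Tr}(A^\top B)$. The set of matrices of rank at most $k$ is $\Omega_k$, and $H_k(A)$ is the SVD of $A$ truncated to $k$ terms. A *partial isometry* has all singular values in $\{0,1\}$.

Let $D(A)=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Its nonzero eigenvalues are the nonzero $\pm\sigma_i$. For $z=(u,v)/\sqrt2$ we have $z^\top D(A)z=u^\top Av$.

### 3.2. Learning with a Rank Budget

At round $t$, a *rank $k$ learner* chooses $W_t\in\Omega_k$ as a deterministic function of the past. It then receives a matrix $X_t$ and makes a *mistake* if $\langle W_t,X_t\rangle\le0$. In classification, $X_t$ is the feature matrix of the correct label minus that of the best competing label.

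Let $\mathcal U=\{uv^\top:\|u\|,\|v\|\le1\}$. A sequence has *margin $\gamma$* if some $U\in\mathcal U$ satisfies $\langle U,X_t\rangle\ge\gamma$ for all $t$. Unless stated otherwise, $\|X_t\|_F\le1$.

Define $N_k(\gamma)$ as the least $N$ such that, for all $m,n$, some rank $k$ learner makes at most $N$ mistakes on every sequence with margin $\gamma$. It is nonincreasing in $k$.

### 3.3. An Example

The *truncated perceptron* predicts with $H_k(\Theta)$, where $\Theta$ is the sum of the past mistaken examples. For $k=1$, this is the algorithm of Wu & Sun (2015) with exact singular vectors. They suggest $k>1$ as future work. This extension fails at a constant margin, however large $k$ is.

**Proposition 1.** *For every $k\ge2$, there is an infinite sequence with margin $1/\sqrt{11}$ on which the truncated perceptron always errs.*

*Proof.* Let $j=k-1$ and $[a,b,c]=11^{-1/2}\,\mathrm{diag}(a,\ bI_j/\sqrt j,\ cI_j/\sqrt j)$. The examples $[1,2,0]$, $[1,-1,3]$ and $[1,3,-1]$ have norm at most 1, and $e_1e_1^\top$ separates them with the stated margin. Present $[1,2,0]$ first, when $\Theta=0$.

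Suppose that after $t\ge1$ mistakes $\Theta=[t,t+1,t-1]$. Then $H_k(\Theta)=[t,t+1,0]$, which has score $-1/11$ on $[1,-1,3]$. The new sum is $[t+1,t,t+2]$, which has the same form with the blocks exchanged. □

## 4. Online Learning with Rank $k$ Predictors

### 4.1. Above the Threshold

The first claim below is a known sparse approximation bound (Foucart & Rauhut, 2013, Theorem 2.5). We will also need its near-equality cases.

**Proposition 2.** *If $\|A\|_*\le1$, then $\|A-H_k(A)\|_F^2\le\frac1{4k}$. If moreover $\|A-H_k(A)\|_F^2\ge\frac{1-\epsilon}{4k}$ with $\epsilon\le10^{-3}$, then there is a partial isometry $V$ of rank $d\in[1.7k,2.3k]$ with $\|A-V/d\|_*\le3\epsilon$.*

*Proof.* Put $s=\sigma_{k+1}$. Expanding the right side shows that
$$\frac1{4k}-\sum_{i>k}\sigma_i^2=k\Big(s-\frac1{2k}\Big)^2+s(1-\|A\|_*)+s\sum_{i\le k}(\sigma_i-s)+\sum_{i>k}\sigma_i(s-\sigma_i).$$
All terms on the right are nonnegative, which proves the first claim.

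If their sum is at most $\epsilon/(4k)$, then $|2ks-1|\le0.1$. Round each singular value to the nearer of $0$ and $s$. This gives $sV$ for a partial isometry $V$ of some rank $d$. Since $\min(\sigma,s-\sigma)\le2\sigma(s-\sigma)/s$ for $\sigma\in[0,s]$,
$$\|A-sV\|_*+(1-\|A\|_*)\le\frac2s\cdot\frac{\epsilon}{4k}\le\frac{\epsilon}{0.9}.$$
Thus $|sd-1|\le\epsilon/0.9$, which gives the range of $d$. Finally, $\|A-V/d\|_*\le\|A-sV\|_*+|sd-1|\le3\epsilon$. □

This suggests projected gradient descent (Zinkevich, 2003) on the trace norm ball, followed by truncation.

> **Algorithm 1** (for $4k\gamma^2>1$)
>
> 1. Set $A=0$ and $\eta=\gamma-1/(2\sqrt k)$.
> 2. In each round, predict with $H_k(A)$.
> 3. After a mistake on $X$, replace $A$ by the Euclidean projection of $A+\eta X$ onto $\{\|\cdot\|_*\le1\}$.

**Proposition 3.** *Algorithm 1 makes at most $\eta^{-2}$ mistakes on any sequence with margin $\gamma$.*

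*Proof.* At a mistake, Proposition 2 gives $\langle A,X\rangle\le1/(2\sqrt k)$, so $\langle U-A,X\rangle\ge\eta$. The update then decreases $\|U-A\|_F^2$ by at least $\eta^2$, and the initial value is at most 1. □

### 4.2. At and Below the Threshold

For smaller ranks, the learner keeps a distribution on $\mathcal U$. All distributions on $\mathcal U$ below have finite support. We first show that they can be chosen so that little mass has a poor margin.

**Proposition 4.** *Fix a finite subset $\mathcal X$ of the Frobenius unit ball, an integer $T\ge1$, and $\gamma,\delta\in(0,1]$. There is a rule that maps each prefix $(X_1,\dots,X_{t-1})$ to a distribution $\mu_t$ on $\mathcal U$, such that every sequence in $\mathcal X^T$ with margin $\gamma$ satisfies*
$$\sum_{t=1}^T\mu_t\{U:\langle U,X_t\rangle\le\gamma-\delta\}\le\frac4{\delta^2}\log_2(4T+2).$$

We prove this in Section 6.1. To turn $\mu_t$ into one predictor, call a pair $(R,\tau)$ *admissible for rank $k$* if, for every distribution $\mu$ on $\mathcal U$ in every dimension, there are a distribution $\nu$ and a matrix $W\in\Omega_k$ with
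$$\nu\le R\mu\qquad\text{and}\qquad\|\mathbb E_\nu U-W\|_F\le\tau.\tag{1}$$

> **Algorithm 2** (given an admissible pair with $\tau<\gamma\le1$)
>
> 1. Set $\delta=(\gamma-\tau)/4$, and let $\mathcal X$ be a finite $\delta$-net of the unit ball. Let $T$ be the least positive integer with $T>8R\delta^{-3}\log_2(4T+2)$. Start with an empty list.
> 2. In each round, apply the rule of Proposition 4, with $\gamma-\delta$ in place of $\gamma$, to the list. Call its output $\mu$, and predict with a matrix $W$ from (1).
> 3. After a mistake on $X$, append a nearest point $\tilde X\in\mathcal X$ to the list.

This algorithm serves to bound the number of mistakes. We do not claim that it is computationally efficient.

**Proposition 5.** *Algorithm 2 makes fewer than $T$ mistakes on any sequence with margin $\gamma$. Hence $N_k(\gamma)=O(K\ln K)$, where $K=64R/(\gamma-\tau)^3$.*

*Proof.* The list has margin $\gamma-\delta$. At a mistake,
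$$\mathbb E_\nu\langle U,\tilde X\rangle\le\delta+\langle\mathbb E_\nu U-W,X\rangle\le\delta+\tau=\gamma-3\delta.\tag{2}$$
Since $\langle U,\tilde X\rangle\ge-1$, the event $\langle U,\tilde X\rangle\le\gamma-2\delta$ has $\nu$-probability at least $\delta/2$. Its $\mu$-probability is therefore at least $\delta/(2R)$. If there were $T$ mistakes, Proposition 4 would give $T\le8R\delta^{-3}\log_2(4T+2)$, contrary to the choice of $T$. □

The next two propositions supply admissible pairs. Their proofs are in Sections 6.2 and 6.3.

**Proposition 6.** *For every $\tau>0$, the pair $(R,\tau)$ with $\ln R=\frac1{4\tau^2}+\frac1{\sqrt2\,\tau}$ is admissible for rank 1.*

**Proposition 7.** *If $1/k\le\epsilon\le10^{-3}$, the pair with $R=k\exp(17000\,\epsilon^2k)$ and $\tau^2=\frac{1-\epsilon}{4k}$ is admissible for rank $k$.*

Proposition 7 improves Proposition 2 by the factor $1-\epsilon$, at a cost in the exponent that is only quadratic in $\epsilon$. This is what determines the width of the critical window.

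## 5. Analyses

### 5.1. The Optimal Mistake Bound

Let $\mathrm{kl}(q,x)=q\ln\frac qx+(1-q)\ln\frac{1-q}{1-x}$. Pinsker's inequality states that $\mathrm{kl}(q,x)\ge2(q-x)^2$.

**Proposition 8.** *Let $d=j+k$, $q=j/d$, $0<x<q$ and $c>0$. Consider any rank $k$ learner on $d\times d$ matrices and any integer $T<\exp(\frac d2\mathrm{kl}(q,x))$. There are orthogonal projections $P_1,\dots,P_T$ of rank $j$ and a unit vector $u$ such that the learner errs on each $X_t=cP_t$, while $u^\top P_tu\ge x$ for all $t$.*

*Proof.* Let $P_t$ project onto a $j$-dimensional subspace orthogonal to the columns of $W_t$. Then $\langle W_t,P_t\rangle=0$.

After the sequence is fixed, draw $u$ by normalizing a standard Gaussian vector. With independent chi-squared variables and $\lambda=\frac{q-x}{x(1-x)}$, the Chernoff bound gives
$$\Pr(u^\top P_tu<x)=\Pr\big((1-x)\chi_j^2<x\chi_k^2\big)\le(1+\lambda(1-x))^{-j/2}(1-\lambda x)^{-k/2}=e^{-\frac d2\mathrm{kl}(q,x)}.$$
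A union bound finishes the proof. □

The zero scores are not essential. Subtracting a tiny multiple of a nonzero $W_t$ from $X_t$ makes the score negative, at an arbitrarily small cost in margin.

**Theorem 9.** *There are absolute constants $c_1,c_2>0$ such that, for all $k\ge1$ and $0<\gamma\le1/2$,*
$$c_1\Big(\ln\frac1\gamma+\frac{(1-4k\gamma^2)_+^2}{\gamma^2}\Big)\le\ln N_k(\gamma)\le c_2\Big(\ln\frac1\gamma+\frac{(1-4k\gamma^2)_+^2}{\gamma^2}\Big).$$
*For fixed $k$ and $\gamma\to0$,*
$$\frac{1-o(1)}{4e\,\gamma^2}\le\ln N_k(\gamma)\le\frac{1+o(1)}{4\gamma^2}.$$

*Proof.* Write $\epsilon_0=(1-4k\gamma^2)_+$.

*Lower bounds.* For $t\le\lfloor\gamma^{-2}\rfloor$, present $X_t=\pm e_te_1^\top$ with a sign that causes a mistake. The matrix $\gamma\sum_tX_t$ lies in $\mathcal U$ and has margin $\gamma$. Thus $N_k(\gamma)\ge\lfloor\gamma^{-2}\rfloor\ge1/\gamma\ge2$. This suffices when $\epsilon_0<8\gamma^2$, since then $\epsilon_0^2/\gamma^2\le8$.

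Otherwise apply Proposition 8 with $c=1/\sqrt j$ and $x=\gamma\sqrt j$, so that the examples have norm 1 and margin $\gamma$. For $j=\lceil1/(4\gamma^2)\rceil$,
$$x\le\tfrac12+\gamma^2,\qquad q\ge\frac1{2-\epsilon_0}\ge\tfrac12+\tfrac{\epsilon_0}4.$$
Hence $q-x\ge\epsilon_0/8$, and $\ln(N_k(\gamma)+1)\ge d(q-x)^2\ge\epsilon_0^2/(256\gamma^2)$.

For fixed $k$, take instead $j=\lceil1/(e\gamma^2)\rceil$. Then $x\to e^{-1/2}$ and $q\to1$, so $\frac d2\mathrm{kl}(q,x)\sim1/(4e\gamma^2)$.

*Upper bounds.* Propositions 5 and 6 with $\tau=\gamma-\gamma^2$ give
$$\ln N_k(\gamma)\le\ln N_1(\gamma)\le\frac1{4\gamma^2}+O(1/\gamma).$$
This proves the bound for fixed $k$. It also proves the general bound when $\gamma\ge10^{-3}$ or $\epsilon_0\ge10^{-4}$.

In the remaining case, put $k'=\min(k,\lfloor1/(4\gamma^2)\rfloor)$ and $\epsilon=1-4k'\gamma^2+1/k'$. Then $1/(8\gamma^2)\le k'\le1/(4\gamma^2)$, and
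$$1/k'\le\epsilon\le\epsilon_0+12\gamma^2\le10^{-3}.$$
Proposition 7 for rank $k'$ gives $\ln R=O(\ln(1/\gamma)+\epsilon_0^2/\gamma^2)$ and $\tau^2=\gamma^2-1/(4k'^2)\le\gamma^2-4\gamma^4$. So $\gamma-\tau\ge2\gamma^3$, and Proposition 5 completes the proof. □

### 5.2. The Ky Fan Condition

We now replace the Frobenius bound by the assumption $\|X_t\|_{(2)}\le M_2$ of Wu & Sun (2015). Their Corollary 6 assumes $\gamma>M_2/2$ and gives a regret bound containing the factor $\min(m,n)^2$. For mistakes, the dimension can be removed above this margin and cannot be removed below it.

**Theorem 10.** *Consider sequences with margin $\gamma>0$ and $\|X_t\|_{(2)}\le M_2$.*

*(a) If $\gamma>M_2/2$, the rank 1 truncated perceptron makes at most $4M_2/(2\gamma-M_2)$ mistakes.*

*(b) If $\kappa=1-2\gamma/M_2-k/n>0$, every rank $k$ learner on $n\times n$ matrices makes at least $e^{\kappa^2n}-1$ mistakes on some such sequence.*

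*Proof.* Scale so that $M_2=1$. Part (b) is Proposition 8 with $d=n$, $c=1/2$ and $x=2\gamma$.

For (a), let $\Theta_t$ be the sum of the first $t$ mistaken examples, and let $g_t=2\sigma_1(\Theta_t)-t$. As in Proposition 5 of Wu and Sun, $\sigma_1(\Theta_t)\ge\gamma t$ and $\|\Theta_t\|_{(2)}\le t$. Therefore
$$(2\gamma-1)t\le g_t\le\sigma_1(\Theta_t)-\sigma_2(\Theta_t).$$
We have $g_0=0$ and $g_{t+1}\le g_t+1$.

Suppose $g_t\ge3$, and let $z_1$ be the top unit eigenvector of $D(\Theta_t)$. The next mistaken example $X$ satisfies $z_1^\top D(X)z_1\le0$ and $\|D(X)\|_2\le1$. If a unit vector $z$ has a component of length $b$ orthogonal to $z_1$, then
$$z^\top D(\Theta_t+X)z\le\sigma_1(\Theta_t)-g_tb^2+2b+b^2\le\sigma_1(\Theta_t)+\tfrac12.$$
So $g_{t+1}\le g_t$ in this case. It follows that $g_t\le4$ for all $t$, and $t\le4/(2\gamma-1)$. □

### 5.3. Extensions

The examples in Proposition 8 have high rank. Many applications use outer products of two feature vectors, and the price remains exponential for these. The proof is in Section 6.4.

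**Proposition 11.** *If the examples must also have rank at most 1, then for fixed $k$ and $\gamma\to0$ the optimal mistake bound is $\exp(\Theta(1/\gamma))$.*

Theorem 9 also gives a Helly theorem without dimension or convexity. Let $\mathcal F$ be a family of matrices in the Frobenius unit ball in which any $N_k(\gamma)+1$ or fewer members have margin $\gamma$. Then some $W\in\Omega_k$ has a positive score on all of $\mathcal F$. Otherwise, we could force $N_k(\gamma)+1$ mistakes with examples from $\mathcal F$.

Finally, the lower bounds depend on the environment knowing $W_t$, as it does for a deterministic learner. On a sequence fixed in advance, rounding to a $\gamma/4$-net and sampling $W_t$ from the distributions of Proposition 4 gives $O(\gamma^{-2}\ln T)$ expected mistakes in $T\ge2$ rounds. Hanneke et al. (2021) show a similar benefit of randomization for general classes.

## 6. Proofs

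### 6.1. The Proof of Proposition 4

There are finitely many sequences in $\mathcal X^T$ with margin $\gamma$. Fix a witness in $\mathcal U$ for each. Consider the finite game in which one player picks such a sequence, and the other picks a map from prefixes to witnesses. The loss is the number of rounds $t$ in which the witness assigned to the prefix $X_{<t}$ has score at most $\gamma-\delta$ on $X_t$.

A mixed strategy of the second player induces distributions $\mu_t$, and its expected loss is the sum to be bounded. By the minimax theorem, it suffices to obtain the bound against each known distribution on sequences.

Let $U$ be the witness of the random sequence. At round $t$, play a fresh sample $U'_t$ from the law of $U$ given $X_{<t}$. For the analysis, also draw a fresh sample $X'_t$ from the law of $X_t$ given $X_{<t}$. Given $X_{<t}$, the pairs $(U'_t,X_t)$ and $(U,X'_t)$ have the same product law. So the expected loss is $\mathbb E|B|$, where
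$$B=\{t:\langle U,X'_t\rangle\le\gamma-\delta\}.$$

Let $L=\lfloor4/\delta^2\rfloor$, and consider the words $\omega\in\{0,+,-\}^T$ with at most $L$ nonzero letters. There are at most $(2T+1)^L$ of them. Each word defines matrices by $A_1=0$ and
$$A_{t+1}=A_t,\qquad A_{t+1}=A_t+\tfrac\delta2X_t,\qquad A_{t+1}=A_t-\tfrac\delta2X'_t$$
for $\omega_t=0,+,-$ respectively. Put
$$f_t(X)=\mathbb I\big(\langle A_t,X\rangle<\gamma-\tfrac\delta2\big),\qquad Z_\omega=\prod_{t:\,\omega_t=0}\big(1+f_t(X'_t)-f_t(X_t)\big).$$
Given $(X_{<t},X'_{<t})$, the function $f_t$ is fixed, and $X_t$ and $X'_t$ have the same law. Hence $Z_\omega\ge0$ and $\mathbb EZ_\omega=1$ for each fixed word.

For each outcome, build a word as follows. Set $\omega_t=+$ if $f_t(X_t)=1$. Otherwise, set $\omega_t=-$ if $t\in B$ and $f_t(X'_t)=0$. In all other cases set $\omega_t=0$.

In the first case $\langle U-A_t,X_t\rangle\ge\delta/2$, and in the second $\langle U-A_t,-X'_t\rangle\ge\delta/2$. Each nonzero letter therefore decreases $\|U-A_t\|_F^2$ by at least $\delta^2/4$, so there are at most $L$ of them. Every factor of this $Z_\omega$ is at least 1, and those with $t\in B$ equal 2.

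Thus $2^{|B|-L}\le\sum_\omega Z_\omega$ for every outcome. Jensen's inequality gives $\mathbb E|B|\le L+L\log_2(2T+1)=L\log_2(4T+2)$. □

### 6.2. The Proof of Proposition 6

We take the predictor from a mode of a smoothed version of $\mu$. Write each atom as $uv^\top$ with $\|u\|,\|v\|\le1$, and let $z=(u,v)/\sqrt2$. Then $\|z\|\le1$. Put
$$c=\sqrt2\,\tau,\qquad g(r)=\frac{(r+c)^2}{2c^2},\qquad G(w)=\mathbb E_\mu\,e^{-g(\|z-w\|^2)}.$$
For $r\ge0$,
$$g'(r)^2-g''(r)=\frac{r(r+2c)}{c^4}\ge\frac r{c^2}\,g'(r)\ge0.\tag{3}$$
The function $G$ is smooth and positive, and it vanishes at infinity. So it has a maximizer $w=(\alpha,\beta)/\sqrt2$. Let $\xi=z-w$ and $r=\|\xi\|^2$. Take $W=\alpha\beta^\top$, and let $\nu$ be the distribution proportional to $g'(r)e^{-g(r)}\mu$.

By (3), $g'e^{-g}$ is nonincreasing, so it is at most $g'(0)e^{-g(0)}$. The normalizing constant of $\nu$ is at least $g'(0)G(w)\ge g'(0)G(0)\ge g'(0)e^{-g(1)}$. Therefore $\nu\le e^{g(1)-g(0)}\mu=R\mu$.

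The optimality conditions at $w$ are
$$\mathbb E_\mu\big[g'e^{-g}\xi\big]=0,\qquad\mathbb E_\mu\big[e^{-g}\big(4(g'^2-g'')\xi\xi^\top-2g'I\big)\big]\preceq0.\tag{4}$$
Together with (3), they give $\mathbb E_\nu\xi=0$ and $\mathbb E_\nu[r\,\xi\xi^\top]\preceq\tau^2I$.

For any matrix $X$, let $D_+$ be the positive part of $D(X)$, so that $\|D_+\|_F=\|X\|_F$. Since $\mathbb E_\nu\xi=0$,
$$\langle\mathbb E_\nu U-W,X\rangle=\mathbb E_\nu\,\xi^\top D(X)\xi\le\mathbb E_\nu\,\xi^\top D_+\xi.\tag{5}$$
By the Cauchy–Schwarz and Jensen inequalities, the right side is at most
$$\mathbb E_\nu\big[\|\xi\|\,\|D_+\xi\|\big]\le\big(\mathbb E_\nu[r\,\xi^\top D_+^2\xi]\big)^{1/2}\le\tau\|X\|_F.$$
Hence $\|\mathbb E_\nu U-W\|_F\le\tau$. □

### 6.3. The Proof of Proposition 7

Suppose that (1) fails for some $\mu$. By Proposition 2, the mean of every distribution $\nu\le R\mu$ is then within $3\epsilon$ in trace norm of some $V/d$, where $V$ is a partial isometry of rank $d\in[1.7k,2.3k]$. Fix such a pair $(V_0,d_0)$ for $\mu$ itself. We first show that no reweighting can lower this rank by much. We then construct one that must.

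*Step 1: the rank is stable.* Let $(V_1,d_1)$ be a pair for some $\nu\le R\mu$. We claim that
$$d_1\ge(1-32\epsilon)d_0.\tag{6}$$
The mixture $(\mu+\nu)/2$ is also at most $R\mu$, so it has a pair $(V_2,d_2)$. Then
$$S=\frac{V_0}{2d_0}+\frac{V_1}{2d_1}\qquad\text{satisfies}\qquad\|S-V_2/d_2\|_*\le6\epsilon.$$
Taking Ky Fan norms gives $1-6\epsilon\le\|S\|_{(d_2)}\le\frac{d_2}{2d_0}+\frac12$. Hence $d_2\ge(1-12\epsilon)d_0$.

Since $V_1$ has rank $d_1$, Weyl's inequality gives $\sigma_i(S)\le\frac1{2d_0}\le\frac{0.7}{d_2}$ for $i>d_1$. Mirsky's inequality states that $\sum_i|\sigma_i(A)-\sigma_i(A')|\le\|A-A'\|_*$ (Bhatia, 1997). Applied to $S$ and $V_2/d_2$, it gives $0.3(d_2-d_1)/d_2\le6\epsilon$. So $d_1\ge(1-20\epsilon)d_2$, and (6) follows.

*Step 2: conditioning on a subspace.* Write $V_0=\sum_{i\le d_0}p_iq_i^\top$ with orthonormal systems $(p_i)$ and $(q_i)$. For an atom $U=uv^\top$, define vectors in $\mathbb R^{d_0}$ by
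$$x=(p_i^\top u)_i,\qquad y=(q_i^\top v)_i,\qquad h=\frac{x+y}2,\qquad h'=\frac{x-y}2.$$
We have $x^\top y\le1$ and $\mathbb E_\mu x^\top y=\langle\mathbb E_\mu U,V_0\rangle\ge1-3\epsilon$. By Markov's inequality, the atoms with $x^\top y\ge1-6\epsilon$ have mass at least $1/2$. Call them good. Since $\|h\|^2-\|h'\|^2=x^\top y$ and $\|h\|^2+\|h'\|^2\le1$, a good atom has $\|h\|^2\ge1-6\epsilon$ and $\|h'\|^2\le3\epsilon$.

Let $P$ be a uniformly random orthogonal projection of rank $j=\lceil d_0/2\rceil$ in $\mathbb R^{d_0}$. For fixed $h\ne0$, the ratio $\|Ph\|^2/\|h\|^2$ has law $\mathrm{Beta}(j/2,(d_0-j)/2)$. This law stochastically dominates $\mathrm{Beta}(d_0/4,d_0/4)$, because the ratio of their densities is nondecreasing. The latter density is largest at $1/2$, where it is at least 1. For $|t|\le1/4$, its value at $1/2+t$ is therefore at least $(1-4t^2)^{d_0/4}\ge e^{-2t^2d_0}$. Integrating over $t\in[30\epsilon,60\epsilon]$ gives
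$$\Pr\big(\|Ph\|^2\ge(\tfrac12+30\epsilon)\|h\|^2\big)\ge30\epsilon\,e^{-7200\epsilon^2d_0}\ge2/R.$$
The last inequality uses $d_0\le2.3k$ and $\epsilon\ge1/k$.

By averaging, there is one $P$ for which the good atoms in this event have mass at least $1/R$. Let $\nu$ be $\mu$ conditioned on these atoms. Then $\nu\le R\mu$, and each atom of $\nu$ satisfies
$$x^\top Py=\|Ph\|^2-\|Ph'\|^2\ge(\tfrac12+30\epsilon)(1-6\epsilon)-3\epsilon\ge\tfrac12+21\epsilon.\tag{7}$$

*Step 3: the contradiction.* We have $x^\top Py=\langle U,Y\rangle$, where $Y=\sum_{i,i'}P_{ii'}p_iq_{i'}^\top$ has $\|Y\|_2=1$ and $\|Y\|_*=j$. Let $(V_1,d_1)$ be a pair for $\nu$. Note that $j/d_0\le\frac12+\frac1{2d_0}\le\frac12+\frac\epsilon3$. By (6) and $\epsilon\le10^{-3}$,
$$\mathbb E_\nu\langle U,Y\rangle\le\frac j{d_1}+3\epsilon\le\frac{1/2+\epsilon/3}{1-32\epsilon}+3\epsilon\le\tfrac12+20\epsilon.$$
This contradicts (7). □

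### 6.4. The Proof of Proposition 11

For the upper bound, repeat Section 6.2 with $g(r)=r/(2\tau)$. Now $R=e^{1/(2\tau)}$, and (4) gives $\mathbb E_\nu\xi=0$ and $\mathbb E_\nu\xi\xi^\top\preceq\tau I$. By (5), every rank 1 example satisfies
$$\langle\mathbb E_\nu U-W,X\rangle\le\tau\,\mathrm{Tr}D_+=\tau\|X\|_*\le\tau.$$
This is all that (2) requires. The proof of Proposition 5 with $\tau=\gamma/2$ gives $\exp(O(1/\gamma))$ mistakes.

For the lower bound, use $d\times d$ matrices with $d=\lfloor1/(4\gamma)\rfloor\ge4k$. Let $\Pi$ project onto the column space of $W_t$, and choose $i$ with $\Pi_{ii}\le k/d\le1/4$. The example $X_t=(I-\Pi)e_ie_i^\top$ has norm at most 1 and score 0. For $u=s/\sqrt d$ with uniformly random signs $s\in\{\pm1\}^d$,
$$d\,u^\top X_tu=1-\Pi_{ii}-\sum_{l\ne i}\Pi_{li}s_ls_i.$$
Since $\sum_l\Pi_{li}^2=\Pi_{ii}\le k/d$, Hoeffding's inequality shows that the last sum exceeds $1/2$ with probability at most $e^{-d/(8k)}$. Otherwise $u^\top X_tu\ge1/(4d)\ge\gamma$. A union bound gives at least $e^{d/(8k)}-1$ mistakes. □

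## 7. Conclusion

We determined the order of the logarithm of the optimal deterministic mistake bound for learning a bilinear model with rank $k$ predictors. The bound is always free of the dimension, and it changes from polynomial to exponential at $k=1/(4\gamma^2)$. Under a Ky Fan 2-norm bound, half of that bound is the critical margin for every fixed rank. Two questions remain open. For fixed $k$, our leading constants $1/(4e)$ and $1/4$ do not match. For rank 1 examples, we have not determined how the exponent depends on $k$.
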